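# Exponentially small average-case thresholds for exact regularization of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program is exactly regularized when a small convex penalty leaves its solution unchanged. For Gaussian costs and a quadratic penalty, inverse-polynomial weights are known to suffice on the cube and on other inscribed polytopes. We determine what survives on general polytopes. Over polytopes in the unit ball of $\mathbb R^n$ defined by $m\ge Cn$ inequalities, the largest weight that can be guaranteed with probability $3/4$ lies between $(cn/m)^{\lfloor n/2\rfloor}$ and $(Cn/m)^{\lfloor n/2\rfloor}$. This holds even if the penalty is tailored to the polytope, among all 1-strongly convex functions whose gradients obey a prescribed Lipschitz bound. Nearly the same collapse occurs arbitrarily close to the cube. In even dimension, $O(n\log n)$ inequalities, each in at most three variables, reduce the quadratic threshold from order $1/n$ to at most $2^{-n}$ for 99% of cost vectors.

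**Key words.** Exact regularization, linear programming, Gaussian measure, deformed products, lower bounds

## 1. Introduction

A strongly convex penalty makes the solution of a linear program stable, and a small enough penalty does not move that solution [10, 6]. The stability gained is proportional to the weight of the penalty, so it matters how large the weight may be.

For a nonempty polytope $Q=\{x\in\mathbb R^n\mid Ax\le b\}$ and a convex function $\psi:\mathbb R^n\to\mathbb R$, consider

$$\text{minimize }\{-g\cdot x\mid x\in Q\},\tag{$P_0$}$$

$$\text{minimize }\{-g\cdot x+\varepsilon\psi(x)\mid x\in Q\}.\tag{$P_\varepsilon$}$$

Friedlander, Kubal, Plan and Scott [5] introduced the model in which $Q$ and $\psi$ are fixed and $g\sim\mathcal N(0,I_n)$. Then $P_0$ almost surely has a unique solution $z^\star$, which is a vertex. Let $\mathrm{ER}(\varepsilon)$ be the event that $z^\star$ also solves $P_\varepsilon$. The *threshold* is the supremum of the weights at which this occurs.

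The simplest bound in [5] assumes a *membership condition*: at every vertex, $\psi$ has a subgradient of norm at most $B$ in the normal cone. In that case

$$\mathbb P(\mathrm{ER}(\varepsilon))\ge\exp\left(-\tfrac12\varepsilon^2B^2-\varepsilon B\sqrt n\right),$$

however many vertices $Q$ has. This covers $\psi=\frac12\|\cdot\|^2$ on any polytope inscribed in a centered sphere. On the cube $\mathbb B_\infty=[-1,1]^n$ it gives the correct threshold order $1/n$.

Without membership, the bounds of [5] involve condition numbers and facet measures of normal cones. One might hope that averaging over $g$ controls these quantities when $Q$ is well rounded and has few facets, or that a better smooth regularizer avoids them. We show that both hopes fail, and we find the worst-case rate.

### 1.1. Normal cones and optimality

Write $N_Q(z)$ for the normal cone of $Q$ at $z$, and $\|\cdot\|$ for the Euclidean norm. Because $\psi$ is finite,

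$$\mathrm{ER}(\varepsilon)\iff g-\varepsilon v\in N_Q(z^\star)\ \text{ for some }v\in\partial\psi(z^\star)\tag{1.1}$$

[12, Theorem 23.8]. Counting vertices gives an elementary guarantee.

**Proposition 1.1 (Bound via the vertex count).** *If $\psi$ has a subgradient of norm at most $B$ at each vertex of $Q$, then*

$$\mathbb P(\mathrm{ER}^c(\varepsilon))\le\varepsilon B\,|\mathrm{Vert}(Q)|/\sqrt{2\pi}.$$

### 1.2. Worst polytope, average cost

For $\kappa\ge1$, let $\Psi_\kappa$ be the class of differentiable, 1-strongly convex functions on $\mathbb R^n$ with $\kappa$-Lipschitz gradient. Define

$$\varepsilon^*(n,m,\kappa):=\inf_Q\ \sup_{\psi\in\Psi_\kappa}\ \sup\{\varepsilon\ge0\mid\mathbb P(\mathrm{ER}(\varepsilon))\ge3/4\}.$$

The infimum runs over polytopes in the Euclidean unit ball that are defined by at most $m$ inequalities. The regularizer is chosen with full knowledge of $Q$.

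**Theorem 1.2 (Worst-case rate).** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $m\ge Cn$ and $\kappa\ge1$,*

$$\left(\frac{cn}{m}\right)^{\lfloor n/2\rfloor}\le\varepsilon^*(n,m,\kappa)\le\left(\frac{Cn}{m}\right)^{\lfloor n/2\rfloor}.$$

*The regularizer $\frac12\|\cdot\|^2$ suffices for the lower bound.*

The lower bound is Proposition 1.1 combined with the upper bound theorem for polytopes. In terms of $n$ and $m$, this crude estimate can therefore be improved only in the constant of the base.

The polytopes that prove the upper bound are very flat. The next theorem shows that flatness is not the cause.

**Theorem 1.3 (Collapse near the cube).** *For every $\delta\in(0,1)$ and $\nu\in(0,\frac12]$ there is $K=K(\delta,\nu)$ with the following property. Let $n=2L\ge2$, $\kappa\ge1$ and $\rho>0$, and suppose that*

$$\lambda:=\frac1K\left(\frac{m}{n\log n}\right)^{1-\nu}\ge1.$$

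*Then there is a polytope $Q$ with $\mathbb B_\infty\subseteq Q\subseteq(1+\rho)\mathbb B_\infty$, defined by at most $m$ inequalities in at most three variables each. Every vertex of $Q$ is within distance $\rho$ of a vertex of $\mathbb B_\infty$, and the following hold.*

*(a) If $\psi=\frac12\|\cdot\|^2$, then $\mathbb P(\mathrm{ER}(\varepsilon))\le\delta$ for $\varepsilon\ge\lambda^{-L}$.*

*(b) If $\psi\in\Psi_\kappa$ and $1\le k\le L$, then $\mathbb P(\mathrm{ER}(\varepsilon))\le\delta+4^{-k}$ for $\varepsilon\ge\lambda^{-(L-k+1)}$.*

*(c) If $\psi$ is $C^2$ and $H\preceq\nabla^2\psi\preceq\kappa H$ everywhere for some matrix $H\succeq I$, then $\mathbb P(\mathrm{ER}(\varepsilon))\le\delta+\frac12$ for $\varepsilon\ge\lambda^{-L}$.*

*(d) If $\psi(x)=p\cdot x$, then $\mathbb P(\mathrm{ER}(\varepsilon))\le\delta$ whenever $\varepsilon\sqrt{p_1^2+p_2^2}\ge\lambda^{-L}$.*

Taking $\delta=0.01$, $\nu=\frac12$ and $m=\lceil16K^2n\log n\rceil$ gives the example in the abstract. Part (c) includes every quadratic with Hessian at least $I$, whatever its center and condition number.

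In both theorems $\kappa$ is fixed before the polytope is built. It affects the right-hand sides of the inequalities, but not their number or the constants.

### 1.3. Summary of contributions

1. *Sharp rate.* Theorem 1.2 determines the worst average-case threshold up to a constant in the base.
2. *Instability of the known bounds.* Theorem 1.3 shows that polynomial thresholds can fail when the vertices are arbitrarily close to a sphere, and even to $\{\pm1\}^n$.
3. *Amplification for typical costs.* Lemma 2.2 shows that a chain of polygons magnifies a cost perturbation at a geometric rate. The remaining coordinates of the perturbation are unlikely to cancel this growth.
4. *Further consequences.* Corollary 4.2 treats nonsmooth strongly convex regularizers fixed in advance. Corollary 4.3 gives near-cubes with exponentially large random shadows.

All proofs are collected in Section 5.

### 1.4. Recent work

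González-Sanz and Nutz [8] give a formula for the quadratic threshold at a fixed cost. Friedlander [4] sharpens the average-case bounds of [5] for 0/1 polytopes, extends them to smoothed costs, and finds the limit law for the assignment problem. Those thresholds are inverse polynomial, and the proofs use the fact that the vertices lie on a sphere. Theorem 1.3 shows that approximate versions of this hypothesis do not suffice.

Our construction is a deformed product in the sense of Amenta and Ziegler [1], who obtained planar shadows with order $m^{\lfloor n/2\rfloor}$ vertices in fixed dimension. Deforming alternate edges of a polygon recalls Ziegler's projected products [14]. Iterating sawtooth maps to create oscillation is also a familiar device [13]. A large vertex count does not by itself force a small threshold, because a few wide normal cones may carry almost all of the Gaussian mass.

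An argument of Welzl, reported in [7], turns one large shadow into large random shadows by flattening the polytope. Flattening the polygon lifts of Ben-Tal and Nemirovski [2] is thus a natural route to exponential examples for a linear regularizer, but it cannot give a well-rounded one. In the other direction, random shadows are small for rounded polytopes with randomly perturbed right-hand sides [9], and for polytopes without short edges [3].

## 2. Chains of polygons

Let $n=2L$. We write vectors in blocks, $w=(w_1,\dots,w_L)$ with $w_k=(w_{k,1},w_{k,2})\in\mathbb R^2$. Put $e_1=(1,0)$, and let $u\wedge u'$ be the determinant of two planar vectors.

### 2.1. Vertices and normal cones

Fix an even integer $M\ge8$, numbers $h\in(0,\frac13]$ and $r\in(0,1)$, and an angle $\Omega\in\{\pi/2,\pi\}$. Set $\alpha=\Omega/M$. For $0\le j\le M$ define

$$u_j=(\cos j\alpha,\sin j\alpha),\qquad \chi_j=\begin{cases}h&j\text{ even},\\0&j\text{ odd}.\end{cases}$$

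If $\Omega=\pi/2$, add one more index, with $u_{M+1}=-e_1$ and $\chi_{M+1}=1$. The *chain* is the polyhedron

$$P=\{w\mid u_j\cdot w_k+\chi_jw_{k+1,1}\le r_k\ \text{ for all }j\text{ and }1\le k\le L\},\tag{2.1}$$

where $r_k=rM^{-4k}$ and $w_{L+1}=0$.

The sectors $S_j=\operatorname{cone}\{u_j,u_{j+1}\}$ tile the upper half-plane. We call $S_0,\dots,S_{M-1}$ *narrow*. The sector $S_M$ exists only when $\Omega=\pi/2$, and we call it *wide*.

Let $\ell_j$ be the linear functional with $\ell_j(u_j)=\chi_j$ and $\ell_j(u_{j+1})=\chi_{j+1}$. If $S_j$ is narrow and $i$ is the odd member of $\{j,j+1\}$, then

$$\ell_j(D)=\pm G\,(u_i\wedge D),\qquad G:=\frac{h}{\sin\alpha}\in\left[\frac{hM}{\pi},\,hM\right].\tag{2.2}$$

For the wide sector, $\ell_M(D)=(-1,h)\cdot D$.

**Lemma 2.1 (Normal cones of the chain).** *For every sequence of sector indices $(j_1,\dots,j_L)$, there is a vertex $w$ of $P$ at which exactly the constraints $j_k$ and $j_k+1$ of each block $k$ are active. It satisfies $\|w\|<r$. Define linear maps by*

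$$D_1(v)=v_1,\qquad D_{k+1}(v)=v_{k+1}-\ell_{j_k}(D_k(v))\,e_1.\tag{2.3}$$

*Then $v\in N_P(w)$ if and only if $D_k(v)\in S_{j_k}$ for all $k$.*

### 2.2. Amplification

Let $y_1,\dots,y_L$ be independent planar standard Gaussian vectors, each conditioned to have polar angle in $[0,\Omega]$. Starting from $a_1=0$, define

$$\zeta_k=y_k-a_ke_1,\qquad \zeta_k\in S_{j_k},\qquad a_{k+1}=\ell_{j_k}(\zeta_k)\ge0.\tag{2.4}$$

This determines the indices $j_k$ almost surely. We call block $k$ narrow or wide according to $S_{j_k}$. Let $w(y)$ be the corresponding vertex. Since $D_k(y)=\zeta_k$, this vertex maximizes $y\cdot w$ over $P$.

Across the narrow sectors, $a_{k+1}$ is a sawtooth function of $\zeta_k$. Its height is at most $h\|\zeta_k\|$, while its slope is of order $hM$. Each block therefore alters the next cost only slightly, but passes on a greatly enlarged perturbation.

**Lemma 2.2 (Amplification).** *For $\delta\in(0,1)$ and $\nu\in(0,\frac12]$ there is $\eta=\eta(\delta,\nu)\in(0,\frac18]$ with the following property. Suppose that*

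$$\Lambda:=\eta hM\ge1,\qquad\text{and}\qquad h\Lambda^\nu\le\eta\ \text{ if }\Omega=\pi/2.\tag{2.5}$$

*Put $\tau=\lceil\log_2n\rceil$ and $\|v\|_\Lambda=\max_k\Lambda^{L-k+1}\|v_k\|$. For each fixed $v\ne0$, both of the following hold with probability at least $1-\delta$.*

*(i) Block $L$ is narrow, and no $\tau$ consecutive blocks are wide.*

*(ii) $y-\varepsilon v'\notin N_P(w(y))$ for all $\varepsilon\ge1/\|v\|_\Lambda$ and all $v'$ with $\|v'-v\|\le M^{-2L}\|v\|$.*

## 3. Bounds via folding

We now place a reflected copy of the chain at each corner of a cube. Call the coordinates $(k,2)$ *folded* if $\Omega=\pi$, and call all coordinates folded if $\Omega=\pi/2$. Let $W(x)$ replace each folded coordinate $x_i$ by $|x_i|-1$ and leave the others unchanged. A *corner* is a vector with entries $\pm1$ in the folded coordinates and $0$ elsewhere.

The signs of $g$ select a corner $c$. Let $R$ be the diagonal matrix with entries $c_i$ in the folded coordinates and $1$ elsewhere. Then $c$ is uniform, and $y=Rg$ is independent of $c$ and has the law used in Section 2.2.

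Call a polytope $Q$ a *fold* of $P$ if, for almost every $g$ such that $y$ satisfies Lemma 2.2(i),

$$z^\star=c+Rw(y)\qquad\text{and}\qquad N_Q(z^\star)\subseteq R\,N_P(w(y)).\tag{3.1}$$

**Proposition 3.1 (Failure on a fold).** *Assume (2.5), and let $Q$ be a fold of $P$. Call a corner $c$ unstable if there is $v$ such that $\varepsilon\|v\|_\Lambda\ge1$ and*

$$\|v'-v\|\le M^{-2L}\|v\|\quad\text{whenever }v'\in\partial\psi(x)\text{ and }\|x-c\|\le r.$$

*Then $\mathbb P(\mathrm{ER}(\varepsilon))\le\delta+\mathbb P(c\text{ is not unstable})$.*

Strong convexity prevents the leading blocks of the gradient from being small at many corners.

**Lemma 3.2 (Gradients at corners).** *Let $\psi$ be 1-strongly convex and differentiable at every corner, and let $1\le k\le L$. The fraction of corners at which each of the first $k$ blocks of $\nabla\psi$ has norm less than $1$ is at most $2^{-k}$ if $\Omega=\pi$, and at most $4^{-k}$ if $\Omega=\pi/2$.*

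For $\Omega=\pi$, every folded coordinate has nonnegative coefficients in (2.1), so folding preserves convexity.

**Lemma 3.3 (The flat fold).** *Let $\Omega=\pi$. Then $Q^\flat=\{x\mid W(x)\in P\}$ is a polytope in $2\mathbb B_\infty$, is defined by at most $2L(M+1)$ inequalities, and is a fold of $P$.*

## 4. Near the $\mathbb B_\infty$ ball

Let $\Omega=\pi/2$. The rows with index $M+1$ read

$$-w_{k,1}+w_{k+1,1}\le r_k.\tag{4.1}$$

They carry a perturbation past any block in which $y_{k,1}<a_k$. Their negative coefficients prevent us from folding them directly, so we add short runs of them to the other rows.

Let $P^+$ be defined by the rows of (2.1) with $j\le M$, together with

$$u_j\cdot w_k+h\,w_{l,1}\le r_k+h\sum_{k<i<l}r_i\qquad(j\le M\text{ even},\ \ k<l\le\min\{k+\tau,L\}).\tag{4.2}$$

All coefficients in this description are nonnegative.

**Lemma 4.1 (The cubical fold).** *The set*

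$$Q^\square=\{x\in(1+r)\mathbb B_\infty\mid W(x)\in P^+\}$$

*is a polytope containing $\mathbb B_\infty$, and is a fold of $P$. It is defined by at most $5\tau nM$ inequalities in at most three variables each. As $r\downarrow0$ with the other parameters fixed, the largest distance from a vertex of $Q^\square$ to $\{\pm1\}^n$ tends to zero.*

This is the polytope of Theorem 1.3. Smoothness is unnecessary if the regularizer is chosen before the polytope.

**Corollary 4.2 (Nonsmooth regularizers).** *Let $\delta,\nu,n,m,\rho$ be as in Theorem 1.3, and let $\psi:\mathbb R^n\to\mathbb R$ be any 1-strongly convex function. There are a polytope $Q$ as in that theorem and a vector $x_0$ with $\|x_0\|\le\rho$ such that the bounds of part (b) hold for $\psi$ on $x_0+Q$.*

**Corollary 4.3 (Random shadows of near-cubes).** *Let $Q$ be as in Theorem 1.3, and suppose that $\lambda^L\ge\delta^{-1/2}$. With probability at least $1-3\delta$, the projection of $Q$ onto a uniformly random plane has at least $\lambda^L$ vertices.*

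Thus the perturbation of the right-hand side in the shadow bound of [9] cannot be omitted, even arbitrarily close to the cube.

## 5. Proofs

*Proof of Proposition 1.1.* Let $T$ be closed and convex, and let $v\neq0$. Each line parallel to $v$ meets $T$ in an interval, so it meets $T\setminus(T+v)$ in a set of length at most $\|v\|$. By Fubini's theorem, $T\setminus(T+v)$ has Gaussian measure at most $\|v\|/\sqrt{2\pi}$. Apply this to each vertex normal cone, with $v$ equal to $\varepsilon$ times the given subgradient, and sum using (1.1). ∎

*Proof of Lemma 2.1.* We solve the two active equations of each block for $k=L,\dots,1$, and show inductively that $\|w_k\|\le2r_k$. Let $\omega\in\{\alpha,\pi/2\}$ be the angle of $S_{j_k}$.

First ignore the terms in $w_{k+1}$. The solution then lies on the bisector of $S_{j_k}$ and has norm $r_k/\cos(\omega/2)\le\sqrt2\,r_k$. Every other $u_j$ makes an angle at least $\omega/2+\alpha$ with the bisector. Its constraint therefore has slack at least $r_k(1-\cos\alpha)\ge r_k/M^2$.

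Restoring the ignored terms changes each right-hand side by at most $2r_{k+1}$. Since $\sin\omega\ge1/M$, the solution moves by at most $4Mr_{k+1}$. Each slack then changes by at most $(4M+2)r_{k+1}<r_k/M^2$. So the other constraints remain strict, and $\|w_k\|\le2r_k$. Summing over $k$ gives $\|w\|<r$.

Now combine the active rows of each block $k$ with coefficients $\mu_k,\mu_k'$, and put $d_k=\mu_ku_{j_k}+\mu_k'u_{j_k+1}$. The first block of the combination is $d_1$, and block $k+1$ is $d_{k+1}+\ell_{j_k}(d_k)e_1$. The combination therefore equals $v$ exactly when $d_k=D_k(v)$ for all $k$. Its coefficients are nonnegative exactly when $d_k\in S_{j_k}$ for all $k$. ∎

*Proof of Lemma 2.2.* Here $C$ denotes absolute constants that may change from line to line. We will choose $t\in(0,1)$ small in terms of $\delta$, and then $\eta$ small in terms of $t$, $\delta$ and $\nu$.

Conditions (2.2) and (2.5) give

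$$M\ge3/\eta,\qquad\alpha\le2\eta,\qquad\Lambda\le\pi\eta G,\qquad2\le G\le M.$$

In particular, every $\ell_j$ has norm at most $G$. Wide blocks occur only if $\Omega=\pi/2$, and in that case $h\le h\Lambda^\nu\le\eta$.

Let $s$ attain the maximum in $\|v\|_\Lambda$. By homogeneity we may assume $\|v_s\|=1$, so that

$$\|v\|_\Lambda=\Lambda^{L-s+1},\qquad\|v_k\|\le\Lambda^{k-s}\quad(1\le k\le L).\tag{5.1}$$

Write $D_k=D_k(v)$, and let $\mathcal F_k$ be the $\sigma$-field generated by $y_1,\dots,y_k$. Both $a_k$ and $D_k$ are $\mathcal F_{k-1}$-measurable. The density of $y_k$ is at most four times the planar standard Gaussian density.

**Step 1: Moments of the slopes.** Define

$$\sigma_k=|\ell_{j_k}(e_1)|,\qquad X_k=\Lambda/\sigma_k,\qquad V_k=\exp(a_k/h)\ge1.$$

Suppose that block $k$ is narrow, with odd index $i$, and let $\theta_k$ be the polar angle of $\zeta_k$. Since $|\theta_k-i\alpha|\le\alpha$ and $1\le i\le M-1$, we have $\sin\theta_k\le\sin i\alpha+\sin\alpha\le2\sin i\alpha$. By (2.2),

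$$\sigma_k=G\sin i\alpha\ge\frac{G\,y_{k,2}}{2\|\zeta_k\|},\qquad a_{k+1}\le h\|\zeta_k\|.$$

For $q\in\{0,\nu\}$, it follows that $X_k^qV_{k+1}\le(2\pi\eta)^q\,y_{k,2}^{-q}\exp(2\|y_k\|+2a_k)$. Because $q\le\frac12$ and $h\le\frac13$, integration gives

$$\mathbb E\left[X_k^qV_{k+1}\mathbf 1_{\{k\text{ narrow}\}}\mid\mathcal F_{k-1}\right]\le C\eta^qV_k^{2/3}.\tag{5.2}$$

If block $k$ is wide, then $X_k=\Lambda$ and $V_{k+1}=V_k\exp(y_{k,2}-y_{k,1}/h)$. In this case the coordinates of $y_k$ are independent half-normal variables, so

$$\mathbb E\left[V_{k+1}\mathbf 1_{\{k\text{ wide}\}}\mid\mathcal F_{k-1}\right]\le ChV_k.\tag{5.3}$$

Take $q=0$. For small $\eta$, these bounds and Jensen's inequality give $\mathbb EV_{k+1}\le C(\mathbb EV_k)^{2/3}+\frac12\mathbb EV_k$. Since $V_1=1$, induction yields $\mathbb EV_k\le C$ for all $k$. Hence $\mathbb Ea_k\le C$ and $\mathbb E\|\zeta_k\|\le C$.

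By (5.3), a given block is wide with probability at most $C\eta$. A given run of $\tau$ blocks is wide with probability at most $C(C\eta)^\tau$. Since $2^{\tau-1}\ge L$, property (i) fails with probability at most $C\eta$ when $\eta$ is small.

Now take $q=\nu$. Using $h\Lambda^\nu\le\eta$ in the wide case, we obtain

$$\mathbb E[X_k^\nu V_{k+1}\mid\mathcal F_{k-1}]\le C\eta^\nu V_k.$$

Put $Z=\sum_{k=s+1}^LX_{s+1}\cdots X_k$. Subadditivity of $x\mapsto x^\nu$ gives $\mathbb EZ^\nu\le C\sum_{i\ge1}(C\eta^\nu)^i\le C\eta^\nu$. By Markov's inequality,

$$Z\le t^2/4\quad\text{and}\quad\|\zeta_L\|\le1/t\tag{5.4}$$

outside an event of probability at most $C\eta^\nu/t+Ct$.

**Step 2: Cancellation is unlikely.** We claim that for each fixed $k$ and $\beta\in\mathbb R$,

$$\text{block }k\text{ is narrow and }|\ell_{j_k}(D_k)-\beta|\ge tG\|D_k\|\tag{5.5}$$

outside an event of probability at most $C\sqrt{t+\alpha}+C\eta$.

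Condition on $\mathcal F_{k-1}$. The inequality is trivial if $D_k=0$, so let $\varphi$ be the polar angle of $D_k\ne0$. If block $k$ is narrow and the inequality fails, then (2.2) shows that $\sin(\varphi-\theta_k)$ is within $t+\alpha$ of one of the two numbers $\pm\beta/(G\|D_k\|)$. This confines $\theta_k$ to a set of measure at most $C\sqrt{t+\alpha}$.

The conditional density of $\theta_k$ at $\theta$ is at most

$$\frac{2}{\pi}\int_0^\infty x\exp\left(-\tfrac12(x+a_k\cos\theta)^2\right)dx\le C(1+a_k).$$

The claim now follows from the bounds on $\mathbb Ea_k$ and on the probability of a wide block.

From now on, assume (i) and (5.4). Assume also (5.5) for $(k,\beta)=(s,0)$ and $(L,0)$, and for $(s-1,v_{s,1})$ if $s>1$. The excluded probability is at most

$$C\left(\sqrt{t+2\eta}+t+\eta+\eta^\nu/t\right),$$

which is at most $\delta$ for suitable $t$ and $\eta$. The rest of the proof is deterministic.

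**Step 3: Growth along the chain.** We first show that $\|D_s\|\ge t/2$. If $s=1$, or if $G\|D_{s-1}\|\le\frac12$, then (2.3) gives $\|D_s\|\ge\frac12$. Otherwise, (5.5) at $s-1$ shows that the first coordinate of $D_s$ has magnitude at least $tG\|D_{s-1}\|\ge t/2$.

Put $\xi_k=\ell_{j_k}(D_k)$. By (5.5) at $s$, we have $|\xi_s|\ge t^2G/2$. For $s<k\le L$, (2.3) and (5.1) give

$$|\xi_k|\ge\sigma_k|\xi_{k-1}|-G\Lambda^{k-s}.$$

Dividing by $\sigma_{s+1}\cdots\sigma_k$ and summing over $k$, we obtain

$$\frac{|\xi_L|}{\sigma_{s+1}\cdots\sigma_L}\ge|\xi_s|-GZ\ge\frac{t^2G}{4}.$$

Since $Z\le1$, we also have $\sigma_{s+1}\cdots\sigma_L\ge\Lambda^{L-s}$. Together with $|\xi_L|\le G\|D_L\|$, this gives

$$\|D_L\|\ge t^2\Lambda^{L-s}/4.\tag{5.6}$$

**Step 4: Exit from the last sector.** Let $v'$ be as in (ii), and put $D'=D_L(v')$. By (5.1) and (5.6), $\|v\|\le4\sqrt L\,\|D_L\|/t^2$. The recursion (2.3) then gives

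$$\|D'-D_L\|\le2G^{L-1}\|v'-v\|\le\frac{8\|D_L\|}{Mt^2}\le\frac t2\|D_L\|$$

for small $\eta$. Thus $\|D'\|\le2\|D_L\|$. If $i$ is the odd index of block $L$, then (5.5) at $L$ gives $|u_i\wedge D'|\ge t\|D_L\|/2$.

Suppose that $y-\varepsilon v'\in N_P(w(y))$. By Lemma 2.1, both $\zeta_L$ and $\zeta_L-\varepsilon D'$ make an angle at most $\alpha$ with $u_i$. Therefore

$$\tfrac12\varepsilon t\|D_L\|\le\alpha\left(\|\zeta_L\|+\|\zeta_L-\varepsilon D'\|\right)\le2\alpha/t+2\alpha\varepsilon\|D_L\|.$$

For $\alpha\le t/8$, this forces $\varepsilon\|D_L\|\le8\alpha/t^2$. By (5.1) and (5.6),

$$\varepsilon\|v\|_\Lambda\le32\alpha\Lambda/t^4\le34\eta/t^4<1$$

once $\eta$ is small. This proves (ii). ∎

*Proof of Proposition 3.1.* Condition on an unstable corner $c$, with associated vector $v$. Apply Lemma 2.2 to $Rv$, which has the same block norms as $v$. On the resulting event, (3.1) holds and $\|z^\star-c\|<r$.

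If $\mathrm{ER}(\varepsilon)$ also occurred, then (1.1) would give $v'\in\partial\psi(z^\star)$ with $y-\varepsilon Rv'\in N_P(w(y))$. This contradicts Lemma 2.2(ii). So the conditional probability of $\mathrm{ER}(\varepsilon)$ is at most $\delta$. ∎

*Proof of Lemma 3.2.* Group the corners by their entries outside the first $k$ blocks. Each group has $2^k$ members if $\Omega=\pi$, and $4^k$ members if $\Omega=\pi/2$. Suppose that two members $c\ne c'$ of one group both have the stated property, and that they differ in $d$ coordinates. Then

$$4d=\|c-c'\|^2\le(\nabla\psi(c)-\nabla\psi(c'))\cdot(c-c')<4d,$$

a contradiction. ∎

*Proof of Lemma 3.3.* Each row of (2.1) involves at most one absolute value, with a nonnegative coefficient. It therefore amounts to at most two linear inequalities in $x$. The rows $j=0$ and $j=M$ give $|x_{k,1}|\le2r_k$ by backward induction. The row $j=M/2$ then gives $|x_{k,2}|\le1+2r_k$.

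Put $z=c+Rw(y)$. Then $W(z)=w(y)$, because $\|w(y)\|<1$. For every $x\in Q^\flat$,

$$g\cdot x\le g\cdot c+y\cdot W(x)\le g\cdot c+y\cdot w(y)=g\cdot z.\tag{5.7}$$

Hence $z=z^\star$ almost surely. Every $w'\in P$ near $w(y)$ satisfies $c+Rw'\in Q^\flat$, which gives the inclusion of normal cones in (3.1). ∎

*Proof of Lemma 4.1.* The polyhedron $P^+$ has at most $\tau L(M+1)$ distinct rows. Each has at most three nonzero coefficients, all positive, and so amounts to at most eight linear inequalities in $x$. Including the box, the total is at most $4\tau n(M+1)+2n\le5\tau nM$. Also $W(x)\le0$ on $\mathbb B_\infty$, so $\mathbb B_\infty\subseteq Q^\square$.

The constraint matrix does not depend on $r$, and at $r=0$ the system describes $\mathbb B_\infty$. There are finitely many bases. Any limit of vertices as $r\downarrow0$ is therefore a basic feasible solution of the limiting system, that is, a vertex of $\mathbb B_\infty$.

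It remains to prove (3.1). Row (4.2) equals row $j$ of block $k$ in (2.1), plus $h$ times the rows (4.1) of the blocks strictly between $k$ and $l$. Thus $P\subseteq P^+$. Assuming Lemma 2.2(i), we show that $w(y)$ still maximizes $y\cdot w$ over $P^+$.

Write $y$ as a nonnegative combination of the rows of $P$ that are active at $w(y)$. Let $\mu_k$ be the coefficient of the active even row of block $k$. Let $\pi_k$ be the coefficient of row (4.1) of block $k$. Then

$$\pi_k=(a_k-y_{k,1})_+\le a_k,\qquad a_{k+1}=h\mu_k+\pi_k,$$

and $\pi_k=0$ at every narrow block.

These relations describe a flow along the blocks. Block $k$ receives $a_k$, forwards $\pi_k$ of it, and absorbs the rest. If $k<L$, it also emits a new amount $h\mu_k$. Block $L$ is narrow and absorbs all that it receives. Decompose this flow into amounts $f_{kl}\ge0$ that are emitted at $k$ and absorbed at $l>k$. Then

$$\sum_lf_{kl}=h\mu_k\quad(k<L),\qquad\sum_{k<i<l}f_{kl}=\pi_i\quad(1\le i\le L).$$

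If $f_{kl}>0$, every block strictly between $k$ and $l$ is wide. So $l\le k+\tau$, and the corresponding row (4.2) is a combination of active rows, hence active. Give this row the coefficient $f_{kl}/h$. Keep the coefficients of the odd rows $j<M$ and of the rows of block $L$.

The displayed identities show that the new combination is again $y$. Hence $w(y)$ is optimal over $P^+$, and (5.7) applies to $Q^\square$. The box constraints are strict at $c+Rw(y)$ and $P\subseteq P^+$, so the normal-cone inclusion follows as in Lemma 3.3. ∎

*Proof of Theorem 1.2.* Put $L=\lfloor n/2\rfloor$.

**Lower bound.** By the upper bound theorem [11], a polytope of dimension $d\ge1$ with at most $m$ facets has at most

$$\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$

vertices. For $d\le n$, this is at most $2(em/L)^L\le2(3em/n)^L$. Apply Proposition 1.1 with $\psi=\frac12\|\cdot\|^2$ and $B=1$.

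**Upper bound.** Take $\Omega=\pi$, $h=\frac13$, $\delta=\frac18$ and $\nu=\frac12$. Let $M$ be the largest even integer at most $m/n-2$, and put $r=M^{-2L}/\kappa$. If $m\ge Cn$ with $C$ large, then (2.5) holds and $\Lambda$ is at least an absolute constant times $m/n$.

Suppose first that $n$ is even, and let $\psi\in\Psi_\kappa$. By Lemma 3.2, at least half of the corners have a gradient $v=\nabla\psi(c)$ with $\|v_1\|\ge1$. At these corners $\|v\|_\Lambda\ge\Lambda^L$ and $\kappa r\le M^{-2L}\|v\|$. Proposition 3.1 and Lemma 3.3 now give, on $Q^\flat$,

$$\mathbb P(\mathrm{ER}(\varepsilon))\le5/8\qquad(\varepsilon\ge\Lambda^{-L}).$$

If $n$ is odd, use $Q^\flat\times[-1,1]$ and condition on the sign of $g_n$. Exactness for $\psi$ implies exactness on $Q^\flat$ for the restriction $\psi(\cdot,\pm1)$, which belongs to the same class in dimension $2L$. So the same bound holds. In either case there are at most $n(M+2)\le m$ inequalities.

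Finally, divide the polytope by $2\sqrt n$, which places it in the unit ball. A regularizer $\psi$ with weight $\varepsilon$ on the scaled polytope corresponds to $4n\,\psi(\cdot/(2\sqrt n))$ with weight $\varepsilon/(2\sqrt n)$ on the original. This transformation preserves $\Psi_\kappa$. Hence $\varepsilon^*\le2\sqrt n\,\Lambda^{-L}\le(4/\Lambda)^L$. ∎

*Proof of Theorem 1.3.* Take $\Omega=\pi/2$, $\eta=\eta(\delta,\nu)$ and $K=30/\eta^2$. Let $M$ be the largest even integer at most $m/(5\tau n)$, and put $h=\eta M^{-\nu}$. Since $\tau\le3\log n$ and $\lambda\ge1$, we have $M\ge m/(30n\log n)\ge8$. It follows that

$$\lambda\le\Lambda=\eta^2M^{1-\nu}\le M,$$

so (2.5) holds. Choose $r\le\min\{\rho,\,M^{-3L}/(n\kappa)\}$ small enough that all vertices of $Q^\square$ are within $\rho$ of corners. We apply Proposition 3.1 to $Q=Q^\square$, taking $v=\nabla\psi(c)$ at each corner.

**Parts (a) and (d).** Here $v=c$ or $v=p$, and $\|v\|_\Lambda$ is at least $\Lambda^L$ times the norm of the first block of $v$. The gradient varies by at most $r$ in (a), and is constant in (d). Every corner is therefore unstable.

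**Part (b).** By Lemma 3.2, all but a fraction $4^{-k}$ of the corners satisfy $\|v\|\ge1$ and $\|v\|_\Lambda\ge\Lambda^{L-k+1}$. These corners are unstable, because $\kappa r\le M^{-2L}$.

**Part (c).** Let $H_{ii}$ be the largest diagonal entry of $H$. The gradient of $\psi$ is $\kappa nH_{ii}$-Lipschitz. Within distance $r$ of a corner it therefore differs from $v$ by at most $M^{-3L}H_{ii}$.

If $H_{ii}\le\Lambda^L$, this is at most $M^{-2L}$, and the proof of (b) applies with $k=1$.

Otherwise, pair the corners that differ only in coordinate $i$. Within each pair the values of $\partial_i\psi$ differ by at least $2H_{ii}$, so one of them has magnitude at least $H_{ii}$. At that corner $\|v\|\ge H_{ii}$ and $\|v\|_\Lambda\ge H_{ii}>\Lambda^L$. At least half of the corners are therefore unstable. ∎

*Proof of Corollary 4.2.* A finite convex function is differentiable almost everywhere. So we can choose $x_0$ with $\|x_0\|\le\rho$ such that $\tilde\psi=\psi(x_0+\cdot)$ is differentiable at every corner.

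The subdifferential is upper semicontinuous [12, Corollary 24.5.1]. For small enough $r$, all subgradients of $\tilde\psi$ at points within distance $r$ of a corner $c$ therefore lie within $M^{-2L}$ of $\nabla\tilde\psi(c)$. The proof of Theorem 1.3(b) now applies to $\tilde\psi$. ∎

*Proof of Corollary 4.3.* Let the plane be spanned by independent standard Gaussian vectors $g$ and $p$. Put

$$\varphi=\delta^{-1/2}\lambda^{-L}\le1,\qquad J=\lfloor2\pi/\varphi\rfloor\ge2\lambda^L,\qquad g^{(i)}=\cos(i\varphi)\,g-\sin(i\varphi)\,p.$$

Each pair $(g^{(i)},g^{(i+1)})$ has the law of $(g,\ \cos\varphi\,(g-p\tan\varphi))$. By Theorem 1.3(d), the two costs have the same optimal vertex with probability at most

$$\delta+\mathbb P(p_1^2+p_2^2<\delta)\le3\delta/2.$$

By Markov's inequality, with probability at least $1-3\delta$ the optimal vertex changes for at least $J/2$ of the indices $0\le i<J$.

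These optimal vertices are almost surely unique, so distinct ones have distinct projections. The direction $g^{(i)}$ makes at most one full turn. The number of changes is therefore at most the number of vertices of the projection. ∎

## 6. Discussion

Randomizing the cost does not, on its own, make exact regularization possible at a useful weight. Without structure such as the membership condition, the threshold for most costs can be as small as the upper bound theorem permits, up to a factor $C^n$. Roundness, sparse constraints and quadratic preconditioning do not restore a polynomial bound.

These results concern exactness. They do not say that the regularized solution is far from $z^\star$, and the examples have exponentially short edges. Nor do they cover a regularizer that is both tailored to the polytope and free of any smoothness bound.

Two quantitative questions remain. Near the cube we use $O(n\log n)$ inequalities and lose an arbitrarily small fraction of the exponent, and we do not know whether either loss is necessary. We also do not know whether the term $\frac12$ in Theorem 1.3(c) can be made arbitrarily small at some exponentially small weight.

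## References

1. N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223, 1999.
2. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
3. A. E. Black and F. Criado. Random shadows of fixed polytopes. arXiv:2406.06936, 2024.
4. M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.
5. M. P. Friedlander, S. Kubal, Y. Plan and M. S. Scott. Average-case thresholds for exact regularization of linear programs. arXiv:2510.13083, 2025.
6. M. P. Friedlander and P. Tseng. Exact regularization of convex programs. *SIAM J. Optim.* 18, 2008.
7. B. Gärtner, C. Helbling, Y. Ota and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.
8. A. González-Sanz and M. Nutz. Quantitative convergence of quadratically regularized linear programs. arXiv:2408.04088, 2024.
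9. J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *Proc. STOC*, 2006.
10. O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM J. Control Optim.* 17, 1979.
11. P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.
12. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
13. M. Telgarsky. Benefits of depth in neural networks. *Proc. COLT*, 2016.
14. G. M. Ziegler. Projected products of polygons. *Electron. Res. Announc. Amer. Math. Soc.* 10, 2004.
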